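# Optimal Online k-Submodular Maximization under Noise subject to Size Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The streaming algorithms of Nguyen & Thai (2020) for noisy k-submodular maximization are built from one primitive: given the optimal value, construct a single solution by irrevocable decisions. In this paper, we determine how far this primitive can be improved. We fix $k\ge2$ and let the budget $B$ tend to infinity with $\kappa=2\epsilon B$ fixed, where $\epsilon$ is the relative error of the oracle. For monotone functions, the optimal deterministic ratio is exactly
$$2+\max\Big\{\kappa,\ \frac{\kappa-1}{1-e^{1-\kappa}}\Big\},$$
compared with the known $3+2\kappa$. Without noise, this is $2+\frac1{e-1}\approx2.582$. We also determine the optimal randomized ratio for monotone functions when $\kappa\le1$, and the optimal deterministic ratio for non-monotone functions without noise. The lower bounds allow unlimited memory and queries. When the optimal value is unknown, our deterministic guarantees carry over to single-pass streaming at an arbitrarily small loss.

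## 1. Introduction

In k-submodular maximization subject to size constraint (**MkSC**), we select at most $B$ elements of a set $V$ and give each of them one of $k$ labels. The goal is to maximize a k-submodular function $f$. The labels may be topics in **Influence Maximization** or sensor types in **Sensor Placement** (Ohsaka & Yoshida, 2015).

Nguyen & Thai (2020) studied this problem when $V$ is scanned once and $f$ can be evaluated only within a factor $1\pm\epsilon$. Their algorithms, DSTREAM and RSTREAM, have two layers. The inner layer assumes that the optimal value $f(\mathbf o)$ is known, and labels or rejects each element on arrival. The outer layer runs copies of the inner one for a range of guesses of $f(\mathbf o)$. All their guarantees are proved for the copy with the right guess.

However, the limits of the inner layer were not known. For monotone submodular functions without noise, one fixed threshold gives ratio 2 (Badanidiyuru et al., 2014), and no small-memory streaming algorithm does better (Feldman et al., 2020). For $k\ge2$, the guarantees of both DSTREAM and RSTREAM are 3, and they deteriorate as $\epsilon B$ grows.

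Finding the right ratio requires handling three losses together. An algorithm can spend its budget too early, choose wrong labels, and reject good elements whose gain is masked by noise. Their combined cost turns out to have a closed form.

**Our Contribution.** Let $\psi(x)=x/(1-e^{-x})$, with $\psi(0)=1$, and let $\theta_k=1-1/k$. Table 1 lists our bounds.

| Setting | Nguyen & Thai | Our algorithm | Our lower bound |
|---|---|---|---|
| Monotone, deterministic | $3+2\kappa$ | $2+\max\{\kappa,\psi(\kappa-1)\}$ | $2+\max\{\kappa,\psi(\kappa-1)\}$ |
| Monotone, randomized | $3+(3-\frac1k)\kappa$ | $1+\theta_k+\max\{\kappa,\psi(\kappa-\theta_k)\}$ | $1+\theta_k+\psi(\kappa-\theta_k)$ |
| Non-monotone, deterministic | $4+3\kappa$ | $3+\kappa+\max\{\kappa,\psi(\kappa-1)\}$ | $3+\psi(-1)$ |

*Table 1.* Ratios for one irrevocable solution with known $f(\mathbf o)$, as $B\to\infty$ with $k\ge2$ and $\kappa=2\epsilon B$ fixed.

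- We prove lower bounds that hold with unlimited memory and queries. They are tight in the first row for every $\kappa$, in the second for $\kappa\le1$, and in the third for $\kappa=0$. Without noise, the three optimal ratios are about $2.582$, $2.271$ (for $k=2$) and $3.582$.
- The matching algorithm is TSTREAM, whose threshold rises with the budget spent and is lowered to offset the noise. With guesses of $f(\mathbf o)$, its deterministic version improves the noiseless single-pass ratios from 3 and 4 to arbitrarily close to $2+\frac1{e-1}$ and $3+\frac1{e-1}$. Its memory and query bounds are of the same order as those of DSTREAM.
- The exact lower bounds concern one irrevocable solution, and not general streaming algorithms. For deterministic algorithms with $w<k$ irrevocable solutions, we prove a weaker bound of $2+\Omega(1/w^2)$.

**Organization.** Section 2 gives the model and related work. Section 3 presents TSTREAM, Section 4 presents the lower bounds, and Section 5 concludes. Omitted proofs are in the appendices.

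## 2. Preliminaries

### 2.1. Problem Definition

A **k-set** is a map $\mathbf x:V\to\{0,1,\dots,k\}$, where 0 means unselected. Let $supp(\mathbf x)$ be its set of selected elements and $|\mathbf x|=|supp(\mathbf x)|$. We write $\langle e,i\rangle$ for the k-set that selects only $e$, with label $i$, and $\sqcup$ for the union of k-sets with disjoint supports. Let $\Delta_{e,i}f(\mathbf x)=f(\mathbf x\sqcup\langle e,i\rangle)-f(\mathbf x)$.

We use the characterization of Ward & Živný (2016). A function $f$ is **k-submodular** iff both of the following hold:

- $\Delta_{e,i}f(\mathbf x)$ does not increase when further elements are added to $\mathbf x$.
- $\Delta_{e,i}f(\mathbf x)+\Delta_{e,l}f(\mathbf x)\ge0$ for $i\ne l$ (*pairwise monotonicity*).

It is **monotone** iff all its marginal gains are nonnegative. Throughout, $k\ge2$, $f\ge0$, and $f$ vanishes on the empty k-set. A function $F$ is an **$\epsilon$-estimate** of $f$ iff $(1-\epsilon)f\le F\le(1+\epsilon)f$. We denote by $\mathbf o$ a maximizer of $f$ subject to $|\mathbf o|\le B$, and we put $\kappa=2\epsilon B$.

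**Definition 1.** (**Online Noisy MkSC**) An online algorithm is given $k$, $B$, $\epsilon$ and $f(\mathbf o)$. The elements arrive one by one in a stream of unknown length. On each arrival, the algorithm may query $F$ on any k-sets of the elements seen so far. It must then label or reject the new element permanently. Its solution $\mathbf s$ must satisfy $|\mathbf s|\le B$. It has *ratio* $\rho$ if $f(\mathbf o)\le\rho\,\mathrm E[f(\mathbf s)]$ on every instance.

### 2.2. Related Work

**Maximizing k-submodular functions.** Offline, Greedy has ratio 2 for monotone MkSC (Ohsaka & Yoshida, 2015). Chen et al. (2026) obtain the same ratio without monotonicity. For unconstrained monotone functions, Iwata et al. (2016) gave a randomized label rule with ratio $2-1/k$, which we use. Chen (2026) showed that beating this ratio takes exponentially many queries. Our Lemma 2 reaches the same constant for online algorithms without limiting their queries.

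**Noisy Function Optimization.** For $k=1$, Horel & Singer (2016) proved that Greedy tolerates noise of order $1/B$. They also gave query lower bounds for noise polynomially larger than $|V|^{-1/2}$. Zheng et al. (2021) analyzed Greedy under noise for general $k$. These results are offline.

**Streaming and Online Optimization.** Ene & Nguyen (2022) and Spaeh et al. (2025) study online algorithms that do not know $f(\mathbf o)$ but may discard accepted elements. The best single-pass guarantees for MkSC that we know of in the literature are those of Nguyen & Thai (2020). Spaeh et al. quote them as $1/2$ and $1/3$, but at $\epsilon=0$ the original theorems evaluate to ratios 3 and 4.

We borrow several ideas. Rising thresholds and adversaries with rising offers are standard in one-way trading and online knapsack (El-Yaniv et al., 2001; Zhou et al., 2008). The hybrid solutions in Claim 2 follow Ward & Živný (2016) and Nguyen & Thai (2020). Each stage of our hard instance adapts the coverage construction of Feldman et al. (2020). Our contribution is to couple budget, labels and noise so that the upper and lower bounds meet.

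## 3. TSTREAM Algorithm

We first observe that a sharper analysis of DSTREAM cannot beat 3, even with all its guesses running.

Let $\epsilon=0$. Present $B$ elements that each add $1/B$, followed by $e_1$ and $e_2$. With label 1, $e_1$ covers an item of weight $1+\eta$. With any other label, it covers a second item of weight 1. The element $e_2$ covers the first item. Copies with threshold at most $1/B$ are full before $e_1$ arrives. The other copies reject the small elements and prefer label 1. Every copy ends with value at most $1+\eta$, while $f(\mathbf o)\ge3-2/B$.

### 3.1. TSTREAM with known $f(\mathbf o)$

**Description.** TSTREAM compares the observed gain $g_i$ of each label with a threshold $\tau$. Let $d_i=\max\{g_i-\tau,0\}$. If some $d_i$ is positive, the element is accepted and its label is drawn from a distribution $p$. There are two rules for $p$.

- The *greedy rule* puts all mass on a label with the largest $d_i$. For this rule, set $\theta=1$.
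- The *random rule* takes $p_i$ proportional to $d_i^{k-1}$. For this rule, set $\theta=1-1/k$.

Both rules satisfy
$$(1-p_l)d_l\le\theta\sum_ip_id_i\qquad\text{for all }l\in[k].\tag{1}$$
This is clear for the greedy rule. For the random rule, sum the AM-GM inequality $d_ld_i^{k-1}\le(d_l^k+(k-1)d_i^k)/k$ over $i\ne l$ (Iwata et al., 2016).

Define
$$\phi=\frac1B\sum_{t=0}^{B-1}\Big(1+\frac{\theta-\kappa}B\Big)^t,\qquad\lambda=\max\{\kappa,1/\phi\}.$$
If $f$ is monotone, let $\rho=1+\theta+\lambda$. Otherwise, use the greedy rule and let $\rho=3+\kappa+\lambda$.

**Algorithm 1** TSTREAM with known $f(\mathbf o)$

**Input** $F,k,B,\epsilon$ and $v$ with $0<v\le f(\mathbf o)$
```
s = empty;  Φ = T = 0;  R = (1−ε)v/ρ
for each e in V do
    if Φ < R then
        τ = (λR + θT − κΦ)/B
        g_i = E[F(s ⊔ ⟨e,i⟩)] − Φ  for each i in [k]
        if max_i g_i > τ then
            compute p by the label rule and draw i from p
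            s = s ⊔ ⟨e,i⟩;  T = T + τ;  Φ = Φ + Σ_l p_l g_l
```
**Return** $\mathbf s$

The expectation is over all earlier label draws. Hence $\Phi=\mathrm E[F(\mathbf s)]$, and only the labels of $\mathbf s$ are random. Under the greedy rule, each expectation is a single query. Under the random rule, polynomially many samples suffice at an arbitrarily small loss (Appendix A.2).

**Theorem 1.** Let $\epsilon\le1/2$ and $0<v\le f(\mathbf o)$. Assume that $f$ is monotone or that the greedy rule is used. Then Alg. 1 returns $\mathbf s$ with $|\mathbf s|\le B$ and
$$v\le\frac{1+\epsilon}{1-\epsilon}\,\rho\,\mathrm E[f(\mathbf s)].$$

*Proof.* We use two claims, proved in Appendix A.1.

**Claim 1.** If $B$ elements have been accepted, then $\Phi\ge R$.

**Claim 2.** If the stream ends with $\Phi<R$, then $(1-\epsilon)f(\mathbf o)<\rho R$.

Claim 1 gives feasibility. Since $\rho R=(1-\epsilon)v\le(1-\epsilon)f(\mathbf o)$, Claim 2 shows that $\Phi\ge R$ at the end. Thus $\mathrm E[f(\mathbf s)]\ge R/(1+\epsilon)$. ∎

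As $B\to\infty$ with $\kappa$ fixed, $1/\phi\to\psi(\kappa-\theta)$. Taking $v=f(\mathbf o)$ gives the upper bounds of Table 1.

### 3.2. TSTREAM without known $f(\mathbf o)$

We use the lazy guessing of Badanidiyuru et al. (2014).

**Theorem 2.** Let $\epsilon\le1/2$ and $0<\gamma\le1$, and take $\rho$ for the greedy rule. There is a deterministic single-pass algorithm that does not know $f(\mathbf o)$ and has ratio $(1+\gamma)\frac{1+\epsilon}{1-\epsilon}\rho$. It stores $O(\frac B\gamma\log 2B)$ elements and makes $O(\frac k\gamma\log 2B)$ queries per element.

*Proof.* Consider a copy of Alg. 1 for each integer power $v$ of $1+\gamma$. Let $\Delta$ be the largest $F(\langle e,i\rangle)$ so far, including the current element.

A copy with $\lambda R/B\ge\Delta$ is still empty and need not be stored. We discard the copies with $v<\Delta/((1+\epsilon)(1+\gamma))$. Since $\lambda\ge\max\{\kappa,1/(e-1)\}$, we have $\rho/\lambda=O(1)$. So $O(\frac1\gamma\log2B)$ copies remain.

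The copy with $f(\mathbf o)/(1+\gamma)<v\le f(\mathbf o)$ is never discarded, and it reaches $\Phi\ge R$. We return the stored solution with the largest $\Phi$. ∎

## 4. Lower Bounds

**Theorem 3.** Fix $k\ge2$, $\kappa\ge0$ and $\eta>0$. For all sufficiently large $B$ and $\epsilon=\kappa/(2B)$, the following hold for Online Noisy MkSC with **monotone** $f$.

- Every deterministic algorithm has ratio at least $2+\max\{\kappa,\psi(\kappa-1)\}-\eta$.
- Every randomized algorithm has ratio at least $\max\{1+\theta_k+\psi(\kappa-\theta_k),\ \frac k{k+1}(2+\kappa)\}-\eta$.

For $\kappa\le1$, the inequality $\kappa e^{1-\kappa}\le1$ gives $\psi(\kappa-1)\ge\kappa$. Since $\psi$ is increasing, the randomized bound then matches Theorem 1. For every $\kappa$, it tends to the deterministic optimum as $k\to\infty$.

In this section, $\theta=1$ for a deterministic algorithm and $\theta=\theta_k$ for a randomized one. Put $q=\lfloor\sqrt B\rfloor$ and $N=B-2q$. All $o(1)$ terms refer to $B\to\infty$.

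### 4.1. Building blocks

We need choices that look alike on arrival but affect the future differently. A **chain** is a sequence of elements with gains $a_e\ge0$ and discounts $b_{e,i}\in[0,1]$. Its value is
$$h(\mathbf x)=\sum_{e\in supp(\mathbf x)}a_e\prod_{e'\in supp(\mathbf x),\ e'\text{ before }e}\big(1-b_{e',\mathbf x(e')}\big).$$
Note that $h(\mathbf x)$ does not depend on the discounts of the last element of $\mathbf x$.

**Lemma 1.** Suppose that for each $e$, the chain of the elements after $e$ has value at most $M_e$, where $b_{e,i}M_e\le a_e$ for all $i$. Then $h$ is monotone k-submodular.

*Proof.* Let $e$ be the first element and $h'$ the value of the remaining chain. By induction, $h'$ is monotone k-submodular. The gain of $\langle e,i\rangle$ is $a_e-b_{e,i}h'(\mathbf x)$, which is nonnegative and nonincreasing. The gain of a later element is its gain in $h'$, multiplied by $1-b_{e,\mathbf x(e)}$ if $e$ is selected. This is also nonnegative and nonincreasing. ∎

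**Label gadget.** A gadget of weight $W$ is a chain of $q$ elements, each with gain $W/q$. Every element has one *special* label, with discount 0. The other labels of the $l$-th element have discount $1/(q-l)$ for $l<q$, and 0 for $l=q$.

Lemma 1 applies with $M=W(q-l)/q$. The gadget has value $W\cdot G(\mathbf x)$, where $G\in[0,1]$ does not depend on $W$. Selecting all special labels gives $G=1$.

We count a rejected gadget element as having label 1, which can only help the algorithm. Against a randomized algorithm, the special labels are independent and uniform. Against a deterministic algorithm, each special label is chosen to differ from the algorithm's label.

**Lemma 2.** Suppose each label is chosen with no information about that element's special label. Then $\mathrm E[G]\le\frac1{1+\theta}+\frac1q$, conditionally on everything before the gadget.

*Proof.* Given the past, each chosen label is non-special with probability $\theta$. Therefore
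$$\mathrm E[G]=\frac1q\sum_{l=1}^q\prod_{t=1}^{l-1}\Big(1-\frac\theta{q-t}\Big)\le\frac1q\sum_{l=1}^q\Big(\frac{q-l+1}q\Big)^\theta\le\frac1{1+\theta}+\frac1q.$$
The first inequality uses $\sum_{t=1}^{l-1}\frac1{q-t}\ge\ln\frac q{q-l+1}$. ∎

**Stage.** A stage of weight $\omega\in[0,1]$ is a chain in which labels play no role. Each element is independently *hidden* with probability $1/B^2$, and is a *decoy* otherwise. The stage ends at its $N$-th hidden element, so it is finite almost surely.

Every element has gain $a=\omega/N$. Hidden elements have discount 0. A decoy that follows exactly $l$ hidden elements has discount $a/(1-la)$.

A stage may be extended by a label gadget of weight $1-\omega$. With or without this extension, any suffix preceded by exactly $l$ hidden elements has value at most $M=1-la$. This follows by backward induction: a hidden element adds at most $a$, and a decoy preserves the bound because $a+(1-a/M)M=M$. Hence Lemma 1 applies, and the stage has values in $[0,1]$.

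### 4.2. Lower bound when $f$ is monotone

We first prove the bound $1+\theta+\psi(\kappa-\theta)$. Fix $r$ with
$$\frac1{1+\theta+\psi(\kappa-\theta)}<r<\min\Big\{\frac1{1+\theta},\frac1{1+\kappa}\Big\}.$$
Such $r$ exist because $\psi(x)>\max\{x,0\}$. It suffices to show that, for large $B$, no algorithm guarantees $\mathrm E[f(\mathbf s)]\ge r$ when $f(\mathbf o)=1$.

**Parameters.** Let $\alpha=1-(1+\theta)r$ and $\tau(z)=\alpha+(\theta-\kappa)z$. This function is positive on $[0,r]$, since $\tau(0)=\alpha$ and $\tau(r)=1-(1+\kappa)r$. As $\alpha/r<\psi(\kappa-\theta)$,
$$\int_0^r\frac{dz}{\tau(z)}=\int_0^1\frac{dx}{\alpha/r+(\theta-\kappa)x}>\int_0^1\frac{dx}{\psi(\kappa-\theta)+(\theta-\kappa)x}=1.\tag{2}$$
For $z\in[0,r]$, define
$$C(z)=\min\Big\{\frac1{1+\kappa},\frac{\alpha+\theta z}\kappa\Big\},\qquad\sigma(z)=\frac{\tau(z)}{C(z)-z},$$
with $C(z)=1$ if $\kappa=0$. Then $C(z)>z$, $\sigma(z)>0$, and
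$$\sigma(z)=\max\Big\{\kappa,\ 1+\kappa-\frac{(1+\theta)(r-z)}{1/(1+\kappa)-z}\Big\}.$$
So $C$ and $\sigma$ are continuous and nondecreasing, and $\kappa\le\sigma\le1+\kappa$.

For an integer $m$ and $j\in[m]$, put
$$z_j^*=jr/m,\quad C_j=C(z_j^*),\quad\sigma_j=\sigma(z_j^*),\quad\omega_j=\sigma_j-\kappa.$$
On the domain $z_j<C_j$, and with $z_0=0$, define
$$\Gamma(z_1,\dots,z_m)=\sum_{j=1}^m\frac1{\sigma_j}\ln\frac{C_j-z_{j-1}}{C_j-z_j}.$$
As $m\to\infty$, $\Gamma(z_1^*,\dots,z_m^*)$ tends to the first integral in (2). We fix $m$, independently of $B$, so that
$$\Gamma(z_1^*,\dots,z_m^*)>1.\tag{3}$$

**Description.** For each $J\in[m]$, we define a random instance $\mathcal I_J$. Its stream consists of stages $1,\dots,J$, of weights $\omega_1,\dots,\omega_J$, followed by two label gadgets. The first gadget extends stage $J$. The second is a separate chain with value $A\cdot G'(\mathbf x)$, where $A$ is chosen below.

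Let $h_j$ be the value of stage $j$, including the extension if $j=J$. Let $n_j(\mathbf x)$ and $n_j'(\mathbf x)$ count the decoys and hidden elements of stage $j$ in $\mathbf x$. Starting from $z_0(\mathbf x)=0$, define
$$u_j(\mathbf x)=(1-h_j(\mathbf x))(1-2\epsilon)^{n_j(\mathbf x)},\qquad z_j(\mathbf x)=C_j-\big(C_j-z_{j-1}(\mathbf x)\big)u_j(\mathbf x),$$
$$f(\mathbf x)=z_J(\mathbf x)+2\epsilon\sum_{j\le J}C_j\,n'_j(\mathbf x)+A\cdot G'(\mathbf x).$$
Intuitively, stage $j$ covers part of a universe of size $C_j$. Each hidden element also has a small private value, which the noise will mask.

If the last element of $\mathbf x$ is a decoy or is hidden, let $f^{\rm dec}(\mathbf x)$ be the value of $\mathbf x$ with that element treated as a decoy. In this case, set $F(\mathbf x)=(1+\epsilon)f^{\rm dec}(\mathbf x)$. For all other $\mathbf x$, set $F(\mathbf x)=f(\mathbf x)$.

*Proof of Theorem 3.* The following four claims are proved in Appendix B.1. The first two show that the instances are valid and reveal nothing in advance.

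**Claim 3.** The function $f$ is monotone k-submodular. Let $A_0=1-(1+\kappa)C_J$. There is $A\in[A_0,A_0+4q\epsilon]$, not depending on the special labels, for which $f(\mathbf o)=1$.

**Claim 4.** $F$ is an $\epsilon$-estimate of $f$. The answers available when an element arrives do not depend on whether it is hidden or on its special label. Until the gadgets begin, they do not depend on $J$. The algorithm accepts a hidden element with probability at most $1/B$.

Let $Z_j$ be the value of $z_j$ on the decoys accepted by the algorithm. By Claim 4, its distribution is the same in all $\mathcal I_J$ with $J\ge j$. Because the stream may stop after any stage, the algorithm must keep up with every target $z_j^*$.

**Claim 5.** If $\mathrm E[f(\mathbf s)]\ge r$ on $\mathcal I_J$, then $\mathrm E[Z_J]\ge z_J^*-o(1)$.

Keeping up consumes the budget.

**Claim 6.** On $\mathcal I_m$, we always have $\Gamma(Z_1,\dots,Z_m)\le1+o(1)$. Moreover, $\Gamma$ is convex, and nondecreasing in each variable.

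Suppose the algorithm guarantees $r$ on every instance. By Jensen's inequality and Claims 5 and 6,
$$1+o(1)\ge\Gamma(\mathrm E[Z_1],\dots,\mathrm E[Z_m])\ge\Gamma(z_1^*,\dots,z_m^*)-o(1).$$
This contradicts (3) for large $B$, and proves the bound $1+\theta+\psi(\kappa-\theta)$.

The remaining bounds come from a simpler instance. Present an element $e_1$ with one special label, then an element $e_2$. Then present decoys and hidden elements as in a stage, until $B-2$ hidden ones have appeared. Let $n(\mathbf x)$ and $n'(\mathbf x)$ count the decoys and hidden elements in $\mathbf x$. Let $u(\mathbf x)=0$ if $\mathbf x$ selects $e_2$ or gives $e_1$ a non-special label, and $u(\mathbf x)=1$ otherwise. Define
$$z(\mathbf x)=1-u(\mathbf x)(1-2\epsilon)^{n(\mathbf x)},\qquad f(\mathbf x)=\mathbb 1[\mathbf x(e_1)\text{ is special}]+z(\mathbf x)+2\epsilon\,n'(\mathbf x).$$
All gains are nonnegative and nonincreasing, and $f(\mathbf o)=2+2\epsilon(B-2)=2+\kappa-o(1)$.

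Define $F$ as before. The proof of Claim 4 applies with $C_j=1$, and all labels of $e_1$ have value 1 on arrival. Thus
$$\mathrm E[f(\mathbf s)]\le1+\Pr[\mathbf s(e_1)\text{ is special}]+o(1).$$
The probability can be made 0 for a deterministic algorithm and at most $1/k$ for a randomized one. This gives the bounds $2+\kappa$ and $\frac k{k+1}(2+\kappa)$. ∎

### 4.3. Non-monotone functions and several solutions

The next two theorems are proved in Appendices B.2 and B.3.

**Theorem 4.** Fix $k\ge2$ and $\eta>0$, and let $\epsilon=0$. For all sufficiently large $B$, every deterministic online algorithm for **non-monotone** $f$ has ratio at least $3+\frac1{e-1}-\eta$.

**Theorem 5.** Fix $k>w\ge1$ and $\eta>0$, and let $\epsilon=0$. Consider a deterministic algorithm that knows $f(\mathbf o)$, builds $w$ solutions irrevocably as in Definition 1, and returns the best. For all sufficiently large $B$, its ratio for monotone $f$ is at least $2+\frac4{9(2w+3)^2}-\eta$.

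## 5. Conclusion

We determined the best asymptotic ratio of one irrevocable solution with known optimal value in three settings:

- deterministic and monotone, for every fixed $\epsilon B$;
- randomized and monotone, for $\epsilon B\le1/2$;
- deterministic and non-monotone, without noise.

For larger noise, our randomized bounds differ by an additive term smaller than 1. We have not settled the non-monotone problem with noise or randomization, nor the exact ratio for $w\ge2$ solutions.

## References

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., and Krause, A. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

Chen, S. A tight oracle threshold for k-submodular maximization. arXiv:2610.26677, 2026.

Chen, S., Chen, S., Gao, S., Jiang, Z., Wang, C., and Yang, W. Beyond 1/3-approximation: Random greedy for constrained k-submodular maximization. arXiv:2609.15677, 2026.

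El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1), 2001.

Ene, A. and Nguyen, H. L. Streaming algorithm for monotone k-submodular maximization with cardinality constraints. In *ICML*, 2022.

Feldman, M., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

Horel, T. and Singer, Y. Maximization of approximately submodular functions. In *NIPS*, 2016.

Iwata, S., Tanigawa, S., and Yoshida, Y. Improved approximation algorithms for k-submodular function maximization. In *SODA*, 2016.

Nguyen, L. N. and Thai, M. T. Streaming k-submodular maximization under noise subject to size constraint. In *ICML*, 2020.

Ohsaka, N. and Yoshida, Y. Monotone k-submodular function maximization with size constraints. In *NIPS*, 2015.

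Spaeh, F., Ene, A., and Nguyen, H. L. Online and streaming algorithms for constrained k-submodular maximization. In *AAAI*, 2025. arXiv:2305.16013.

Ward, J. and Živný, S. Maximizing k-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4), 2016.

Zheng, L., Chan, H., Loukides, G., and Li, M. Maximizing approximately k-submodular functions. arXiv:2101.07157, 2021.

Zhou, Y., Chakrabarty, D., and Lukose, R. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*, 2008.

## A. TSTREAM Algorithm

### A.1. Approximation ratio of TSTREAM

Put $U=\Phi-T$. Both rules use only labels with $d_i>0$, so each acceptance increases $U$ by $\sum_ip_id_i\ge0$. While $\Phi<R$, the threshold is positive because $\lambda\ge\kappa$ and $\lambda>0$. Hence $T$ and $U$ are nonnegative and nondecreasing.

**Proof of Claim 1.** Let $T_t$ and $U_t$ be the values after $t$ acceptances. If $U_B\ge R$, we are done. Otherwise, for $t<B$,
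$$T_{t+1}=T_t+\frac{\lambda R-\kappa U_t+(\theta-\kappa)T_t}B\ge\Big(1+\frac{\theta-\kappa}B\Big)T_t+\frac{\lambda(R-U_B)}B.$$
The coefficient of $T_t$ is positive because $\kappa\le B$. Iterating gives $T_B\ge\phi\lambda(R-U_B)\ge R-U_B$. So $\Phi=T_B+U_B\ge R$. ∎

**Proof of Claim 2.** Here $\Phi,T,U$ denote the final values. Since $\Phi<R$, every element was examined.

Let $\mathbf s^j$ be the solution after $j$ arrivals, and let $\mathbf o^{>j}$ be the part of $\mathbf o$ that has not yet arrived. Put $Y_j=\mathrm E[f(\mathbf s^j\sqcup\mathbf o^{>j})]$. Then $Y_0=f(\mathbf o)$ and $(1-\epsilon)Y_{|V|}\le\Phi$.

Let $e$ be the $j$-th element, and let $\Phi',T',\tau$ be the values when it arrives. Put
$$\delta_i=\mathrm E\big[\Delta_{e,i}f(\mathbf s^{j-1}\sqcup\mathbf o^{>j})\big],\qquad\delta_0=0.$$
Take $p=0$ if $e$ is rejected. The new label is independent of the earlier ones, so
$$Y_{j-1}-Y_j=\delta_{\mathbf o(e)}-\sum_ip_i\delta_i.$$

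We have $(1-\epsilon)\mathrm E[f(\mathbf s^{j-1}\sqcup\langle e,i\rangle)]\le\Phi'+g_i$ and $(1-\epsilon)\mathrm E[f(\mathbf s^{j-1})]\ge(1-2\epsilon)\Phi'$. Diminishing returns therefore gives
$$(1-\epsilon)\delta_i\le g_i+2\epsilon\Phi'\le d_i+\frac{\lambda R+\theta T}B.\tag{4}$$
The second inequality uses $g_i\le\tau+d_i$ and $\tau+2\epsilon\Phi'=(\lambda R+\theta T')/B$.

*When $f$ is monotone*, all $\delta_i$ are nonnegative. So $Y_{j-1}\le Y_j$ if $\mathbf o(e)=0$. If $\mathbf o(e)=l\ne0$, then (4) and (1) give
$$(1-\epsilon)(Y_{j-1}-Y_j)\le(1-p_l)(1-\epsilon)\delta_l\le\theta\sum_ip_id_i+\frac{\lambda R+\theta T}B.$$
There are at most $B$ such elements. Summing,
$$(1-\epsilon)f(\mathbf o)\le\Phi+\theta U+\lambda R+\theta T=(1+\theta)\Phi+\lambda R<\rho R.$$

*When $f$ is non-monotone*, the greedy rule is used. By (4), the terms $(1-\epsilon)\delta_{\mathbf o(e)}$ sum to at most $U+\lambda R+T=\Phi+\lambda R$.

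Suppose $e$ is accepted with label $i$, and take any $l\ne i$. Pairwise monotonicity and (4) give
$$-(1-\epsilon)\delta_i\le(1-\epsilon)\delta_l\le g_i+2\epsilon R.$$
At most $B$ elements are accepted, so these terms sum to at most $\Phi+\kappa R$. Thus $(1-\epsilon)f(\mathbf o)\le3\Phi+(\lambda+\kappa)R<\rho R$. ∎

### A.2. Sampling for the random rule

Let $0<\gamma\le1/2$, $v=(1-\gamma)f(\mathbf o)$ and $\zeta=\gamma f(\mathbf o)/(6B)$. Store the label distribution of each accepted element. Replace each expectation in Alg. 1 by an average over fresh labelings.

Claim 1 is unaffected. Hence all queries are feasible and have answers in $[0,(1+\epsilon)f(\mathbf o)]$. For the $j$-th element, use $O(B^2\gamma^{-2}\log(jk/\gamma))$ samples per label. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ all averages have error at most $\zeta$.

Condition on such samples. The actual labels still follow the stored distributions independently. After each acceptance, $\Phi$ is a convex combination of the new averages, so $|\Phi-\mathrm E[F(\mathbf s)]|\le\zeta$ throughout.

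Inequality (4) gains a term $2\zeta$. So the bound in Claim 2 gains $(2B+1)\zeta\le(1-\epsilon)\gamma f(\mathbf o)$, and $\Phi$ still reaches $R$. Since $\rho\le3B$, we have $\zeta=O(\gamma R)$. The guarantee of Theorem 1 therefore loses only a factor $1-O(\gamma)$.

## B. Lower Bounds

### B.1. Lower bound when $f$ is monotone

**Proof of Claim 3.** By induction on $j$, each $z_j$ is monotone and has values in $[0,C_j]$. For an element $e$ of stage $j$ or its extension,
$$-\Delta_{e,i}u_j(\mathbf x)=(1-2\epsilon)^{n_j(\mathbf x)}\Big(\Delta_{e,i}h_j(\mathbf x)+2\epsilon\,\mathbb 1[e\text{ is a decoy}]\big(1-h_j(\mathbf x\sqcup\langle e,i\rangle)\big)\Big),$$
$$\Delta_{e,i}z_J(\mathbf x)=\big(C_j-z_{j-1}(\mathbf x)\big)\big(-\Delta_{e,i}u_j(\mathbf x)\big)\prod_{l=j+1}^Ju_l(\mathbf x).$$
Every factor is nonnegative and nonincreasing in $\mathbf x$. So $z_J$ is monotone k-submodular, and hence so is $f$.

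If $A=A_0$, every feasible k-set has value at most $C_J+\kappa C_J+A_0=1$.

Now select the $N$ hidden elements of stage $J$ and both gadgets with their special labels. This k-set has size $B$ and satisfies $h_J=1$. Its value is $C_J+2\epsilon NC_J+A$, which is at least 1 when $A=A_0+4q\epsilon$.

The optimum is continuous in $A$, so some intermediate $A$ gives $f(\mathbf o)=1$. Permuting the labels of a gadget element does not change the optimum. So $A$ can be chosen independently of the special labels. ∎

**Proof of Claim 4.** Suppose the last element of $\mathbf x$ is hidden and lies in stage $j$, and let $z=z_j(\mathbf x)$. Treating it as a decoy leaves $h_j(\mathbf x)$ unchanged. It raises $z_j$ by $2\epsilon(C_j-z)$ and removes the private value $2\epsilon C_j$. Therefore
$$0\le f(\mathbf x)-f^{\rm dec}(\mathbf x)=2\epsilon z\le2\epsilon f^{\rm dec}(\mathbf x).$$
Since $(1-\epsilon)(1+2\epsilon)\le1+\epsilon$, we get $(1-\epsilon)f(\mathbf x)\le F(\mathbf x)\le(1+\epsilon)f(\mathbf x)$. For all other $\mathbf x$, these inequalities are immediate.

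A stage in which $\mathbf x$ selects nothing has $u_j=1$, so it does not affect $f(\mathbf x)$. By construction, $F(\mathbf x)$ uses only the types and special labels of elements strictly before the last element of $\mathbf x$. This proves the statements about the available answers.

In particular, given the history, each accepted stage element is hidden with probability $1/B^2$. At most $B$ elements are accepted, so a union bound finishes the proof. ∎

**Proof of Claim 5.** Consider the decoys accepted in one stage. Let $h$ be their chain value, and let $D$ be the product of their factors $1-b$. Initially $D=1-h=1$. Accepting a decoy lowers $1-h$ by $aD$ and lowers $D$ by $bD\ge aD$. So at all times
$$D\le1-h.\tag{5}$$

Remove any hidden elements from $\mathbf s$. By Claim 4, this changes its expected value by at most $1/B$.

The first gadget raises $h_J$ by $D(1-\omega_J)G$. By (5), it raises $z_J$ by at most $(C_J-Z_J)(1-\omega_J)G$. Apply Lemma 2 to both gadgets and use $A\le A_0+o(1)$. This gives
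$$\mathrm E[f(\mathbf s)]\le L(\mathrm E[Z_J])+o(1),\qquad L(z)=z+\frac{(1-\omega_J)(C_J-z)+1-(1+\kappa)C_J}{1+\theta}.\tag{6}$$

At $z=z_J^*$, we have $(\omega_J+\kappa)(C_J-z)=\tau(z)$. The numerator in (6) is then
$$1-(1+\kappa)z-\tau(z)=(1+\theta)(r-z).$$
So $L(z_J^*)=r$. The claim follows because $L$ is affine with slope at least $\theta/(1+\theta)\ge1/3$. ∎

**Proof of Claim 6.** Let $t_j$ be the number of decoys accepted in stage $j$. By (5), each of them multiplies $1-h_j$ by at least $1-\omega_j/N$. Hence $Z_j<C_j$, and
$$\ln\frac{C_j-Z_{j-1}}{C_j-Z_j}\le-t_j\ln\Big[\Big(1-\frac{\omega_j}N\Big)\Big(1-\frac\kappa B\Big)\Big]\le(1+o(1))\frac{\sigma_jt_j}B.\tag{7}$$
Divide by $\sigma_j$ and sum. Since $\sum_jt_j\le B$, the first statement follows.

Up to a constant, $\Gamma$ is a sum of functions of one variable. For $j<m$, the first and second derivatives in $z_j$ are
$$\frac1{\sigma_j(C_j-z_j)^c}-\frac1{\sigma_{j+1}(C_{j+1}-z_j)^c}$$
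with $c=1$ and $c=2$, respectively. Both are nonnegative because $\sigma_j\le\sigma_{j+1}$ and $C_j\le C_{j+1}$. For $j=m$, the subtracted term is absent. ∎

### B.2. Lower bound when $f$ is non-monotone

**Proof of Theorem 4.** Fix $0<\alpha<1/(3e-2)$. Put $q=\lfloor\sqrt B\rfloor$ and $N'=B-q-1$. We announce $f(\mathbf o)=1$ and force the algorithm's value to be at most $(1-\alpha)/3+o(1)$. Letting $\alpha\to1/(3e-2)$ then gives the ratio $(3e-2)/(e-1)=3+\frac1{e-1}$.

Every element has a weight $c_e\ge0$, and the stream ends with an element $e^*$. Let $\mathbf t$ be the algorithm's solution just before $e^*$ arrives. Define
$$f(\mathbf x)=\sum_{e\in supp(\mathbf x)}c_e+2\cdot\mathbb 1[e^*\in supp(\mathbf x)]\sum_{e\in supp(\mathbf t):\ \mathbf x(e)\ne\mathbf t(e)}c_e.$$
Before $e^*$ arrives, this function is additive. So we may choose the weights in response to the algorithm's decisions.

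The gain of $e^*$ is nonnegative and nonincreasing. Any other pair $\langle e,i\rangle$ has gain $c_e$, except that the gain of $\langle e,\mathbf t(e)\rangle$ drops to $-c_e$ once $e^*$ is selected. Thus $f$ is nonnegative and k-submodular.

Let $\Pi$ denote the optimal value that would result if $e^*$ arrived next with weight 0.

*Light elements.* Let $T$ be the total weight of the light elements accepted so far. Offer light elements of weight $(\alpha+T)/N'$ until the algorithm has accepted $B$ of them or has rejected $N'$ in a row. Then
$$T\le\alpha\big((1+1/N')^B-1\big)=\alpha(e-1)+o(1).$$
For large $B$, it follows that
$$\Pi\le2T+\frac B{N'}(\alpha+T)\le\alpha(3e-2)+o(1)<1.$$
If the budget is exhausted, present $e^*$ with a weight that makes $f(\mathbf o)=1$. The algorithm's value is $T\le(1-\alpha)/3$, as required.

*Heavy elements.* Otherwise, the last $N'$ rejected elements have total weight $\alpha+T$. Offer heavy elements of weight $1/q$ while $\Pi\le1-3/q$. Each raises $\Pi$ by at most $3/q$, so $\Pi\le1$ throughout. At most $q$ are offered, since $q$ of them already have value 1.

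Then present $e^*$ with a weight that makes $f(\mathbf o)=1$. For large $B$, all other weights are at most $1/q$. Hence some feasible k-set containing $e^*$ has value at least $\Pi-1/q+c_{e^*}$. This gives $c_{e^*}\le4/q$.

Let $U$ be the accepted heavy weight. Select $e^*$, the last $N'$ rejected light elements, and the accepted heavy elements with labels different from those in $\mathbf t$. This k-set is feasible, so
$$1\ge2(T+U)+(\alpha+T)+U=3(T+U)+\alpha.$$
The algorithm's value is at most $T+U+c_{e^*}\le(1-\alpha)/3+4/q$. ∎

### B.3. Lower bound for several solutions

**Proof of Theorem 5.** Fix $\gamma>0$ with $3\sqrt\gamma<1/(2w+3)$. Since $1/(1/2-\gamma)\ge2+4\gamma$, it suffices to show that the value $1/2-\gamma$ cannot be guaranteed when $f(\mathbf o)=1$.

Use the instances $\mathcal I_J$ with $\kappa=0$, $m=w+1$, $C_j=1$ and $\omega_j=\sigma_j=\sqrt\gamma\,(1+j/m)$. This time, declare a stage element hidden iff all $w$ solutions reject it. Each stage is finite, since at most $wB$ elements are accepted. Choose each special label to differ from all $w$ chosen labels, which is possible because $k>w$.

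These choices are consistent with the earlier answers, as in Claim 4. Inequalities (6) and (7) now hold for each solution, with $\theta=1$ and without expectations.

Write $y_j=1-Z_j$. By (6), a solution has value at most $1-y_J(1+\omega_J)/2+o(1)$ on $\mathcal I_J$. Suppose that $1/2-\gamma$ is guaranteed. Since $\sqrt\gamma<\omega_J\le2\sqrt\gamma$, for each $J$ some solution satisfies
$$\ln\frac1{y_J}\ge\ln\frac{1+\omega_J}{1+2\gamma}-o(1)\ge\omega_J-\frac{\omega_J^2}2-2\gamma-o(1)\ge(1-3\sqrt\gamma)\,\omega_J.$$
There are $w+1$ stages, so one solution satisfies this at two stages $j<l$. For that solution, (7) gives
$$1+o(1)\ge\frac1{\omega_j}\ln\frac1{y_j}+\frac1{\omega_l}\ln\frac{y_j}{y_l}\ge(1-3\sqrt\gamma)\Big(2-\frac{\omega_j}{\omega_l}\Big)\ge(1-3\sqrt\gamma)\Big(1+\frac1{2w+2}\Big).$$
The right side is a constant larger than 1, a contradiction for large $B$. ∎
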